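# Hybrid steepest descent without strong convexity: counterexamples to weak convergence and a sharp threshold for convex step-size sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow proved norm convergence of a hybrid steepest descent method for minimizing a strongly convex function over the common fixed points of a demicontractive and a quasi-nonexpansive mapping. We show that in infinite dimensions strict convexity does not even give weak convergence. For every choice of parameters allowed by that theorem, we construct a Lipschitz quasi-nonexpansive mapping satisfying the demiclosedness condition, and a strictly convex quadratic objective, whose iterates are bounded and have no weak limit.

For nonexpansive mappings there is a sharp threshold. Suppose that the domain is bounded, the relaxation parameters are constant, and the step sizes $\alpha_n$ form a convex, nonsummable null sequence. Then the method converges weakly for all strictly convex objectives with Lipschitz gradient if and only if $n\alpha_n^2\to\infty$. In this setting the objective value of the $n$-th iterate exceeds the minimum by at most $O(1/(\alpha_n\sqrt n))$. This order is attained along a subsequence when $\alpha_n=\alpha_0(n+1)^{-a}$ and $1/4<a<1/2$.

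**Keywords:** Hybrid steepest descent, Strictly convex minimization, Quasi-nonexpansive mapping, Weak convergence, Counterexample.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:K\to K$ is *nonexpansive* if it is 1-Lipschitz, and *firmly nonexpansive* if
$$\|Tx-Ty\|^2+\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2,\qquad x,y\in K.$$
For $\lambda\in[0,1)$, it is *$\lambda$-demicontractive* if its fixed point set $Fix(T)$ is nonempty and
$$\|Tx-p\|^2\le\|x-p\|^2+\lambda\|x-Tx\|^2,\qquad x\in K,\ p\in Fix(T).$$
The case $\lambda=0$ defines the *quasi-nonexpansive* mappings. We call $I-T$ *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

An *objective* will always be a convex function $g:H\to\mathbb R$ whose gradient is $L$-Lipschitz for some $L$. A *quadratic* objective has the form $g(x)=\frac12\langle Ax,x\rangle-\langle q,x\rangle$, with $A$ bounded and self-adjoint. It is strictly convex when $\langle Ax,x\rangle>0$ for $x\ne0$, and strongly convex when $\langle Ax,x\rangle\ge k\|x\|^2$ for some $k>0$.

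Given $T_1,T_2:K\to K$ with $\Gamma:=Fix(T_1)\cap Fix(T_2)\ne\emptyset$, we study the problem
$$\text{minimize } g(x)\quad\text{subject to } x\in\Gamma. \tag{1.1}$$
Sow [15] proposed the following version of Yamada's hybrid steepest descent method [17]. We have absorbed a constant factor $\eta$ into $g$.

**Algorithm 1.1.** *Choose $x_0\in K$ and sequences $\{\alpha_n\},\{\theta_n\},\{\beta_n\}$ in $(0,1)$. For $n\ge0$, set*
$$\begin{cases} z_n=\theta_nx_n+(1-\theta_n)T_1x_n,\\ y_n=\beta_nz_n+(1-\beta_n)T_2z_n,\\ x_{n+1}=P_K\big(y_n-\alpha_n\nabla g(y_n)\big).\end{cases} \tag{1.2}$$

Here $P_K$ is the metric projection. We always assume that
$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.3}$$
Suppose that $T_1$ is $\lambda$-demicontractive, $T_2$ is quasi-nonexpansive, and both $I-T_i$ are demiclosed at the origin. Suppose also that $\theta_n>\lambda$, $\liminf(1-\theta_n)(\theta_n-\lambda)>0$ and $\liminf\beta_n(1-\beta_n)>0$. Theorem 3.1 of [15] then gives norm convergence to the solution of (1.1) when $g$ is strongly convex. The work that motivated [15] is Iiduka's weak convergence theorem [7] for a related scheme, in which $g$ is only strictly convex. This raises the question whether Algorithm 1.1 converges weakly for strictly convex objectives.

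The results we know without strong convexity require additional hypotheses or give weaker conclusions. In finite dimensions, Ogura and Yamada [12] showed that the distance to the solution set tends to zero for an attracting nonexpansive mapping with bounded fixed point set and square-summable steps. Cabot [4] and Solodov [14] obtained related finite-dimensional results. For quasi-nonexpansive mappings, Iiduka [9] obtains a subsequence converging weakly to a solution. His whole sequence converges under strong convexity, or under strict convexity in finite dimensions.

Other analyses assume that the displacements of the iterates are of smaller order than the steps [8, 11], or impose a summability condition that links the steps to the geometry of the constraint [1]. Rates for averaged iterates of a related method are given in [10]. A modified method for affine constraints is studied in [13].

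Call $\{\alpha_n\}$ *convex* if $\alpha_n-\alpha_{n+1}$ is nonincreasing. Under (1.3), such a sequence is itself nonincreasing. We answer the question as follows.

* For the mappings considered in [15], no admissible choice of parameters guarantees weak convergence, even for a strictly convex quadratic objective on a bounded domain (Theorem 3.1).
* For nonexpansive mappings on bounded domains, constant $\theta_n,\beta_n$ and convex $\{\alpha_n\}$, weak convergence is guaranteed exactly when $n\alpha_n^2\to\infty$ (Theorems 3.2–3.4).

In the second setting, the steps $\alpha_0(n+1)^{-a}$ with $0<a\le1$ therefore work if and only if $a<1/2$. The customary square-summable steps can fail. Above the threshold, the condition $\|x_{n+1}-x_n\|=o(\alpha_n)$ holds automatically, and no error bound is needed.

## 2. Preliminaries

We use three known facts.

**Lemma 2.1.** [3] *If $T:K\to K$ is nonexpansive, then $I-T$ is demiclosed at the origin.*

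**Lemma 2.2.** [16] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_n\sigma_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\sigma_n\to0$. Then $s_n\to0$.*

**Lemma 2.3.** [2] *If $g$ is an objective, $\alpha>0$ and $\alpha L\le1$, then $I-\alpha\nabla g$ is firmly nonexpansive.*

The next estimate is standard.

**Lemma 2.4.** *Let $T_1,T_2$ be quasi-nonexpansive and $p\in\Gamma$. Whenever $\alpha_nL\le1$,*
$$\begin{aligned}&2\alpha_n\big(g(x_{n+1})-g(p)\big)+\theta_n(1-\theta_n)\|x_n-T_1x_n\|^2+\beta_n(1-\beta_n)\|z_n-T_2z_n\|^2\\&\qquad\le\|x_n-p\|^2-\|x_{n+1}-p\|^2.\end{aligned} \tag{2.1}$$
*Consequently $\liminf g(x_n)\le g(p)$. If $\{x\in K:g(x)\le g(p)\}$ is bounded, so is $\{x_n\}$.*

*Proof.* Convexity and the Lipschitz condition give
$$g(x_{n+1})-g(p)\le\langle\nabla g(y_n),x_{n+1}-p\rangle+\tfrac L2\|x_{n+1}-y_n\|^2.$$
The variational characterization of $P_K$ gives
$$2\alpha_n\langle\nabla g(y_n),x_{n+1}-p\rangle\le\|y_n-p\|^2-\|x_{n+1}-p\|^2-\|x_{n+1}-y_n\|^2.$$
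Combine these with $\|z_n-p\|^2\le\|x_n-p\|^2-\theta_n(1-\theta_n)\|x_n-T_1x_n\|^2$ and the corresponding inequality for $y_n$. This proves (2.1).

Summing (2.1) and using (1.3) proves the second assertion. For the last, note that for large $n$ either $g(x_{n+1})\le g(p)$ or $\|x_{n+1}-p\|\le\|x_n-p\|$. □

Our two constructions share the following setting. For a Hilbert space $X$, let $H=\mathbb R\oplus\ell^2(X)$. Write its elements as $x=(h,w)$, where $w=(w^m)_{m\ge1}$, and call $w^m$ the $m$-th *block*. Given $k_m\in(0,1)$ and $(c^m)\in\ell^2(X)$, put
$$g(h,w)=h+\frac{h^2}2+\sum_m\Big(\frac{k_m}2\|w^m\|^2-\langle c^m,w^m\rangle\Big). \tag{2.2}$$
This is a strictly convex quadratic objective with $L=1$. Its minimizer over $\Gamma_0:=[0,\infty)\times\{0\}$ is $x^*=0$, and $g(x^*)=0$. We write $x_n=(h_n,w_n)$ and $h^-=\max\{0,-h\}$.

**Lemma 2.5.** *In this setting, let $K=H$ and let $T_1,T_2$ be quasi-nonexpansive with $\Gamma=\Gamma_0$. Suppose that $\{x_n\}$ is bounded, $w_n^m\to0$ for each $m$, and $\bar h:=\limsup h_n>0$. Then $\limsup g(x_n)>0$, and $\{x_n\}$ has no weak limit.*

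*Proof.* We have $w_n\rightharpoonup0$, so $\limsup g(x_n)\ge\bar h$. A weak limit of $\{x_n\}$ could only be $(\bar h,0)$. Weak lower semicontinuity would then give $\liminf g(x_n)\ge g(\bar h,0)>0$, contrary to Lemma 2.4. □

**Remark 2.1.** Any such example with bounded iterates is also an example on a bounded domain. Indeed, a closed ball centred at $0\in\Gamma$ is invariant under $T_1$ and $T_2$. If it contains all $x_n$, taking it as $K$ leaves the iterates unchanged.

## 3. Main Results

We first treat the class of mappings in [15]. The hypotheses below include every choice of parameters allowed in Theorem 3.1 of that paper.

**Theorem 3.1.** *Let the parameters of Algorithm 1.1 satisfy (1.3) and $\limsup\beta_n<1$. On a separable Hilbert space $H=K$ there exist a Lipschitz quasi-nonexpansive mapping $T_2$, with $I-T_2$ demiclosed at the origin, and a strictly convex quadratic objective $g$ with the following properties. For $T_1=I$, problem (1.1) has a unique solution $x^*$. The iterates starting at $x_0=x^*$ are bounded, have no weak limit, and satisfy $\limsup g(x_n)>g(x^*)$.*

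*Proof.* **Step 1. A planar recursion.** For $(s,t)\in\mathbb R^2$ and $\varepsilon\in[0,1)$, define
$$\gamma(s,t)=\max\{0,\min\{t,\,2s-t-3\}\},\qquad R_\varepsilon(s,t)=(1-\varepsilon)\big(s,\ t-\gamma(s,t)\big).$$
The maps $R_\varepsilon$ are uniformly Lipschitz, and each multiplies both coordinates by numbers in $[0,1-\varepsilon]$. Hence
$$\|R_\varepsilon v\|\le(1-\varepsilon)\|v\|,\qquad \|R_\varepsilon v\|^2+\|v-R_\varepsilon v\|^2\le\|v\|^2. \tag{3.1}$$
Fix $k\in(0,1)$, and define $v_n=(s_n,t_n)\in[0,5]^2$ by
$$v_0=0,\qquad v_{n+1}=(1-k\alpha_n)\big(\beta_nv_n+(1-\beta_n)R_\varepsilon v_n\big)+k\alpha_n(5,5). \tag{3.2}$$

Suppose first that $\varepsilon=0$. Then $s_n$ increases to $5$ and $t_n\le s_n$. Moreover, $t_n=s_n$ as long as $s_{n-1}\le3$. Let $n\ge1$ be the first index with $2s_n-t_n-3\ge1$.

If $s_{n-1}\le3$, then $t_n=s_n\ge4$. Otherwise, minimality of $n$ gives $t_{n-1}>2$ and $\gamma(v_{n-1})<1$, so $t_n\ge t_{n-1}-\gamma(v_{n-1})>1$. In both cases $\gamma(v_n)\ge1$.

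For this fixed $n$, the point $v_n$ depends continuously on $\varepsilon$. We can therefore choose $\varepsilon=\varepsilon(k)>0$ so that
$$\|v_n-R_\varepsilon v_n\|\ge\tfrac12\quad\text{for some }n. \tag{3.3}$$
With this choice, $\|v_{n+1}\|\le(1-(1-\beta_n)\varepsilon)\|v_n\|+8k\alpha_n$ for every $n$. Thus $\|v_n\|\le8kn$, and $v_n\to0$ by Lemma 2.2.

**Step 2. Separating the blocks in time.** Put $M_0=1$. Given $M_{m-1}$, choose $k_m>0$ with $8k_mM_{m-1}\le8^{-m}$. Let $\varepsilon_m=\varepsilon(k_m)$, and let $\{v_n^m\}_n$ be the corresponding sequence (3.2). Choose $M_m>M_{m-1}$ so that $\|v_n^m\|\le8^{-m}$ for $n\ge M_m$.

Then $\|v_n^m\|\le8^{-m}$ unless $M_{m-1}<n<M_m$, and $\|v_n^m\|\le8$ always. By (3.1), the index $n_m$ provided by (3.3) lies in this interval. In particular, $n_m\to\infty$.

**Step 3. The mapping.** Take $X=\mathbb R^2$ and $c^m=k_m(5,5)$ in (2.2). Define
$$Rw=(R_{\varepsilon_m}w^m)_m,\qquad T_2(h,w)=\big(\max\{h,\|w-Rw\|\},\ Rw\big).$$
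This mapping is Lipschitz, and $Fix(T_2)=\Gamma_0$ by (3.1). For $r,\rho\ge0$ we have
$$(\max\{h,\rho\}-r)^2\le(h-r)^2+\rho^2.$$
Together with (3.1), this shows that $T_2$ is quasi-nonexpansive.

Suppose that $(h_j,w_j)\rightharpoonup(h,w)$ and $(I-T_2)(h_j,w_j)\to0$. Since $\varepsilon_m\|w_j^m\|\le\|w_j-Rw_j\|$, we get $w=0$. Since the first coordinate of $T_2$ is nonnegative, we get $h\ge0$. Hence $I-T_2$ is demiclosed at the origin.

**Step 4. The iterates.** Starting from $x_0=0$, Algorithm 1.1 gives $w_n^m=v_n^m$. So $\{w_n\}$ is bounded and each block tends to zero. Also,
$$h_{n+1}=(1-\alpha_n)\big(\beta_nh_n+(1-\beta_n)\max\{h_n,\|w_n-Rw_n\|\}\big)-\alpha_n.$$
It follows that $h_{n+1}\le\max\{h_n,\|w_n\|\}$ and $h_{n+1}^-\le\beta_nh_n^-+\alpha_n$. Thus $\{h_n\}$ is bounded and $h_n^-\to0$. By (3.3),
$$\liminf_m h_{n_m+1}\ge\tfrac12\liminf_n(1-\beta_n)>0.$$
Lemma 2.5 now applies. □

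We turn to nonexpansive mappings. For the Krasnoselskii–Mann iteration without a gradient step, the estimate $\|x_{n+1}-x_n\|=O(n^{-1/2})$ is classical (see [6]). We show that it persists when gradient steps with a convex step-size sequence are added, however slowly that sequence decreases.

**Theorem 3.2.** *Let $T_1,T_2$ be nonexpansive, $\theta_n=\theta$ and $\beta_n=\beta$. Let $\{\alpha_n\}$ be convex and satisfy (1.3). Let $g$ be any objective, and suppose that $\{x_n\}$ is bounded. Then (1.1) has a solution, and there is a constant $C$ such that*
$$\|x_{n+1}-x_n\|\le\frac C{\sqrt n},\qquad g(x_n)-\min_\Gamma g\le\frac C{\alpha_n\sqrt n},\qquad n\ge1. \tag{3.4}$$
*If $n\alpha_n^2\to\infty$, then $g(x_n)\to\min_\Gamma g$ and every weak cluster point of $\{x_n\}$ solves (1.1). If, in addition, $g$ is strictly convex, then $\{x_n\}$ converges weakly to the unique solution.*

*Proof.* After discarding finitely many terms, we may assume that $\alpha_nL\le1$ for all $n$. The sequence $\{y_n\}$ is bounded. Hence $G=\sup_n\|\nabla g(y_n)\|$ is finite and $\{g(y_n)\}$ is bounded.

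**Step 1. A decreasing quantity.** Put $\delta_n=\alpha_n-\alpha_{n+1}\ge0$ and $d_n=x_{n+1}-x_n$. For fixed $n$, let
$$p_0=d_n,\qquad p_1=z_{n+1}-z_n,\qquad p_2=y_{n+1}-y_n,$$
$$p_3=p_2-\alpha_{n+1}\big(\nabla g(y_{n+1})-\nabla g(y_n)\big),\qquad p_4=d_{n+1}.$$
Nonexpansiveness of $T_1,T_2$ and Lemma 2.3 give
$$\begin{aligned}\|p_1\|^2&\le\|p_0\|^2-\tfrac{\theta}{1-\theta}\|p_1-p_0\|^2,\\ \|p_2\|^2&\le\|p_1\|^2-\tfrac{\beta}{1-\beta}\|p_2-p_1\|^2,\\ \|p_3\|^2&\le\|p_2\|^2-\|p_3-p_2\|^2.\end{aligned}$$
The arguments of $P_K$ at steps $n+1$ and $n$ differ by $p_3+\delta_n\nabla g(y_n)$. Since $P_K$ is firmly nonexpansive, $\|p_4\|^2\le\langle p_4,p_3+\delta_n\nabla g(y_n)\rangle$. Equivalently,
$$\|p_4\|^2\le\|p_3\|^2-\|p_4-p_3\|^2+2\delta_n\langle\nabla g(y_n),p_4\rangle.$$
Let $r=\sum_{i=1}^4\|p_i-p_{i-1}\|$ and $\nu=\min\{\theta,\beta\}/8$. Adding the four inequalities, we obtain
$$\|d_{n+1}\|^2+2\nu r^2\le\|d_n\|^2+2\delta_n\langle\nabla g(y_n),p_4\rangle.$$
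Convexity of $g$ and the bound $\|p_4-p_2\|\le r$ give
$$\langle\nabla g(y_n),p_4\rangle\le g(y_{n+1})-g(y_n)+Gr.$$
Also $2\delta_nGr\le\nu r^2+G^2\delta_n^2/\nu$ and $r\ge\|d_{n+1}-d_n\|$. Therefore
$$\|d_{n+1}\|^2+\nu\|d_{n+1}-d_n\|^2\le\|d_n\|^2+\delta_n(b_n-b_{n+1}),$$
where
$$b_n=2\Big(\sup_jg(y_j)-g(y_n)\Big)+\frac{G^2\alpha_n}{\nu}$$
is nonnegative and bounded. Set $E_n=\|d_n\|^2+\delta_nb_n$. Because $\delta_{n+1}\le\delta_n$,
$$E_{n+1}+\nu\|d_{n+1}-d_n\|^2\le E_n. \tag{3.5}$$

**Step 2. Its rate of decrease.** Let $D$ be the diameter of $\{x_n\}$. For $i\le j$, summation by parts, the Cauchy–Schwarz inequality and (3.5) yield
$$\begin{aligned}\sum_{l=i}^j\|d_l\|^2&=\langle d_j,x_{j+1}-x_i\rangle-\sum_{l=i}^{j-1}\langle d_{l+1}-d_l,\,x_{l+1}-x_i\rangle\\&\le D\sqrt{E_i}\Big(1+\sqrt{(j-i)/\nu}\Big).\end{aligned}$$
The sequence $\{E_n\}$ is nonincreasing, and $\sum_l\delta_lb_l<\infty$. Hence, for some constant $C_1$,
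$$(j-i+1)E_j\le C_1\Big(1+\sqrt{(j-i+1)E_i}\Big).$$
Take $i=\lfloor j/2\rfloor$ and write $Q_j=(j+1)E_j$. Then $Q_j\le2C_1(1+\sqrt{2Q_i})$. Thus $Q=\max_{j\le J}Q_j$ satisfies $Q\le2C_1(1+\sqrt{2Q})$, which bounds $Q$ independently of $J$. This proves the first estimate in (3.4).

**Step 3. Optimality.** For each $p\in\Gamma$, the right side of (2.1) is now $O(n^{-1/2})$. It follows that $x_n-T_1x_n$, $z_n-T_2z_n$ and $z_n-x_n$ tend to zero. By Lemma 2.1, all weak cluster points lie in $\Gamma$.

Choose a weakly convergent subsequence along which $g(x_n)$ tends to its lower limit. By Lemma 2.4 and weak lower semicontinuity, its limit $x^*$ solves (1.1), and $\liminf g(x_n)=g(x^*)$. Taking $p=x^*$ in (2.1) and using $\alpha_{n+1}\le\alpha_n$ gives the second estimate in (3.4).

If $n\alpha_n^2\to\infty$, we conclude that $g(x_n)\to g(x^*)$. Every weak cluster point is then a solution. When $g$ is strictly convex, there is only one solution, because $\Gamma$ is convex. □

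To show that the threshold is sharp, we let the gradient steps build a pulse of width about $\sqrt N$. An averaged translation can carry this pulse for $N$ steps with little loss. The pulse then meets a slanted face of a convex set and raises the coordinate $h$. This takes about $\sqrt N$ steps, during which the gradient lowers $h$ by only about $\alpha_N\sqrt N$.

The next lemma supplies the pulse. Its comparison of a random translation with the mean translation is the idea behind Chernoff's $\sqrt n$ lemma [5]. Averaged shifts are also used for lower bounds in [6].

**Lemma 3.1.** *Let $\theta\in(0,1)$, and let $\{\alpha_n\}$ be positive and nonincreasing. On $X=L^2(\mathbb R)$, put*
$$Uf=f\big(\cdot-\tfrac1{1-\theta}\big),\qquad V=\theta I+(1-\theta)U.$$
*There is $B\ge1$ with the following property. For every sufficiently large $N$, there are an integer $N'\in(N,N+B\sqrt N]$, a unit vector $u\in X$ and a vector $\psi\in X$ such that*
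$$c=V\psi-\psi,\qquad v_0=0,\qquad v_{n+1}=Vv_n+\alpha_nc$$
*satisfy:*

(i) $\langle u,V\psi\rangle\ge0$, $\ \alpha_N\|\psi\|\le B$, *and* $\|c\|\le B\big/\sum_{i<\sqrt N}\alpha_i$;

(ii) $\|v_n\|\le B$ *for all* $n$;

(iii) $\langle u,v_n\rangle\le1$ *for* $n\le N$, *and* $\langle u,v_{N'}\rangle\ge3$.

*Proof.* Fix a smooth $\varphi\ge0$ supported in $[-\frac12,\frac12]$, with $\|\varphi\|=1$. The function $\kappa(s)=\langle\varphi,\varphi(\cdot-s)\rangle$ is smooth, vanishes for $|s|\ge1$, and has $\kappa(0)=1$.

Let $s_0$ maximize $\kappa(s)-s/2$ on $[-1,0]$. Then $\kappa(s_0)\ge\frac12$, and $\kappa(s_0)-\kappa(s)\ge(s_0-s)/2$ for $-1\le s\le s_0$. Thus $F(s)=\kappa(s_0+s)$ satisfies
$$F(s)=0\quad(s\le-1),\qquad F(0)-F(-t)\ge\tfrac12\min\{t,1\}\quad(t\ge0). \tag{3.6}$$

Let $\Lambda\ge1$ be a constant to be fixed below. Put $\tau=\lceil\Lambda\sqrt N\rceil$ and $N'=N+\tau$, where $N$ is so large that $\tau\le N$. Define the unit vectors
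$$\varphi_\tau=\tau^{-1/2}\varphi(\cdot/\tau),\qquad u=\varphi_\tau(\cdot-N'+s_0\tau).$$
Let $S_n$ be a sum of $n$ independent random variables, each equal to $0$ with probability $\theta$ and to $1/(1-\theta)$ otherwise. Each summand has mean $1$ and second moment $1/(1-\theta)$. By the binomial formula,
$$f(n):=\langle u,V^n\varphi_\tau\rangle=\mathbb E\,F\Big(\frac{S_n-N'}\tau\Big).$$

Put $\rho(n)=f(n)-F((n-N')/\tau)$. For $n\le N'$ we have $\mathbb E|S_n-n|\le\sqrt{2N/(1-\theta)}$. Taylor's formula and independence give
$$\rho(n+1)-\rho(n)=\frac1\tau\,\mathbb E\Big[F'\Big(\frac{S_n-N'}\tau\Big)-F'\Big(\frac{n-N'}\tau\Big)\Big]+O(\tau^{-2}).$$
Since $F'$ and $F''$ are bounded, there is $C_1$, depending only on $\varphi$ and $\theta$, such that
$$|\rho(n)|\le\frac{C_1}\Lambda,\qquad|\rho(n+1)-\rho(n)|\le\frac{C_1}{\Lambda\tau},\qquad n\le N'.$$
Fix $\Lambda=\max\{1,16C_1\}$. Then
$$|\rho(n)-\rho(n-j)|\le\tfrac18\min\{j/\tau,1\},\qquad0\le j\le n\le N'. \tag{3.7}$$

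Now set $\bar\alpha=\tau^{-1}\sum_{i<\tau}\alpha_i$ and $\psi=8\varphi_\tau/\bar\alpha$. Define nonnegative weights by $\pi_{nj}=\alpha_{j-1}-\alpha_j$ for $1\le j<n$ and $\pi_{nn}=\alpha_{n-1}$. Summation by parts gives
$$v_n=\frac8{\bar\alpha}\sum_{j=1}^n\pi_{nj}(V^n-V^{n-j})\varphi_\tau,\qquad \sum_{j=1}^n\pi_{nj}\min\{j/\tau,1\}=\frac1\tau\sum_{i<\min\{n,\tau\}}\alpha_i. \tag{3.8}$$
The last quantity is at most $\bar\alpha$, with equality when $n\ge\tau$.

By (3.6) and (3.7), the difference $f(n)-f(n-j)$ is at most $\frac18\min\{j/\tau,1\}$ when $n\le N$. It is at least $\frac38\min\{j/\tau,1\}$ when $n=N'$. So (3.8) proves (iii).

Let $C_0=\max\{2,\|\varphi'\|\}$. Since $\|V\|\le1$ and $\|(V-I)\varphi_\tau\|\le\|\varphi'\|/\tau$,
$$\|(V^n-V^{n-j})\varphi_\tau\|\le C_0\min\{j/\tau,1\}.$$
Hence $\|v_n\|\le8C_0$ and $\|c\|\le8C_0/\sum_{i<\tau}\alpha_i$. Finally, $u$ and $V\psi$ are nonnegative functions, and $\alpha_N\|\psi\|=8\alpha_N/\bar\alpha\le8$. Thus $B=\max\{8C_0,\Lambda+1\}$ has the required properties. □

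**Theorem 3.3.** *Let $\theta_n=\theta$ and $\beta_n=\beta$. Let $\{\alpha_n\}$ be nonincreasing and satisfy (1.3). Assume one of the following:*

(a) $\liminf n\alpha_n^2<\infty$;

(b) $\alpha_n=\alpha_0(n+1)^{-a}$, *where* $1/4<a<1/2$.

*Then on a separable Hilbert space $H=K$ there exist a linear isometry $T_1$, a metric projection $T_2$ and a strictly convex quadratic objective $g$ such that (1.1) has a unique solution $x^*$ and the iterates starting at $x_0=x^*$ are bounded. In case* (a), *they have no weak limit and $\limsup g(x_n)>g(x^*)$. In case* (b),
$$\limsup_{n\to\infty}\ n^{1/2-a}\big(g(x_n)-g(x^*)\big)>0.$$

*Proof.* **Step 1. Choice of the data.** Put $r_N=\min\{1,1/(\alpha_N\sqrt N)\}$, and note that $r_N\ge N^{-1/2}$. In case (a), let $\mathcal N$ be an infinite set of indices on which $r_N$ is bounded away from zero. In case (b), let $\mathcal N$ consist of all positive integers.

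For large $N\in\mathcal N$, take $N',u,\psi,c$ from Lemma 3.1. Put
$$k=\frac1{8BN'},\qquad\ell=\frac{r_N}{32B},$$
and define numbers $\omega_n$, for $n\ge N$, by
$$\omega_N=3B+1,\qquad\omega_{n+1}=(1-k\alpha_n)\omega_n+2k\alpha_n^2\|\psi\|. \tag{3.9}$$
Since $2\alpha_n\|\psi\|\le2B$, we have $\omega_n\le3B+1$. Lemma 2.2 gives $\omega_n\to0$.

In case (b), we even have $\omega_n=O(\alpha_n)$. Indeed, $\alpha_n-\alpha_{n+1}\le k\alpha_n^2/2$ for large $n$. From then on, (3.9) preserves every bound $\omega_n\le C'\alpha_n$ with $C'\ge4\|\psi\|$.

As $N\to\infty$ in $\mathcal N$,
$$\alpha_N=o(r_N),\qquad\|c\|=o(r_N). \tag{3.10}$$
In case (a), both quantities tend to zero. In case (b), they are $O(N^{-a})$ and $O(N^{(a-1)/2})$, whereas $r_N$ has order $N^{a-1/2}$.

We now choose $M_0=1<N_1<M_1<N_2<\cdots$, and attach the index $m$ to the data belonging to $N_m$. By the preceding estimates, we can take $N_m\in\mathcal N$ so large that
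$$M_{m-1}\|c^m\|\le8^{-m},\qquad\sum_{j<m}\ \sup_{n\ge N_m}\omega_n^j\le\frac{r_{N_m}}m. \tag{3.11}$$
Then take $M_m>N_m'$ so that $\omega_n^m\le8^{-m}$ for $n\ge M_m$.

Define $g$ by (2.2), with $X=L^2(\mathbb R)$. Let
$$T_1(h,w)=\big(h,(Uw^m)_m\big),\qquad T_2=P_{\mathcal C},$$
where
$$\mathcal C=\big\{(h,w):\ h\ge0,\ \ h\ge\ell_m(\langle u^m,w^m\rangle-2)\text{ for all }m\big\}.$$
The translation $U$ has no nonzero fixed vector. Hence $\Gamma=\Gamma_0$ and $x^*=0$.

**Step 2. Form of the iteration.** At any point of $H$, all but finitely many blocks have norm less than $1$. Within distance $1$ of that point, the constraints belonging to these blocks follow from $h\ge0$. So $\mathcal C$ is locally polyhedral, and the Lagrange multiplier rule applies to $P_{\mathcal C}$.

Since $z_n=(h_n,(Vw_n^m)_m)$, this rule gives
$$y_n=\big(h_n+J_n,\ (Vw_n^m-\mu_n^mu^m)_m\big),$$
where
$$0\le\mu_n^m\le\ell_mJ_n,\qquad\mu_n^m>0\ \Longrightarrow\ \langle u^m,Vw_n^m\rangle\ge2+\mu_n^m. \tag{3.12}$$
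The point $P_{\mathcal C}z_n$ has the same form, with $J_n$ and $\mu_n^m$ divided by $1-\beta$. It belongs to $\mathcal C$, and $\ell_m\le1$, so
$$h_n+J_n\ge\beta h_n,\qquad\ell_m\big(\langle u^m,Vw_n^m\rangle-2\big)\le h_n+\frac{2J_n}{1-\beta}. \tag{3.13}$$
The gradient step is
$$\begin{aligned}h_{n+1}&=(1-\alpha_n)(h_n+J_n)-\alpha_n,\\ w_{n+1}^m&=(1-k_m\alpha_n)(Vw_n^m-\mu_n^mu^m)+\alpha_nc^m.\end{aligned} \tag{3.14}$$
In particular, $h_{n+1}^-\le\beta h_n^-+\alpha_n$. Thus $h_n^-\to0$, and $h_n^-=O(\alpha_n)$ in case (b). In both cases,
$$\sup_{n\ge N_m}h_n^-=o(r_{N_m}). \tag{3.15}$$

**Step 3. Boundedness.** Fix a block and omit its index $m$. Let $v_n$ be its sequence from Lemma 3.1. Subtracting the recursion for $v_n$ from (3.14), we get
$$\|w_n-v_n\|\le kBn+\sum_{i<n}\mu_i\le\frac18+\sum_{i<n}\mu_i,\qquad n\le N'. \tag{3.16}$$
Suppose that $n<N$ and $\mu_i=0$ for all $i<n$. Then
$$\langle u,Vw_n\rangle\le\langle u,v_{n+1}\rangle+\|c\|+\tfrac18<2,$$
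so $\mu_n=0$ by (3.12). By induction, $\mu_n=0$ for all $n<N$, and $\|w_n\|\le B+1$ for $n\le N$.

For $n\ge N$, put $e_n=w_n+\alpha_n\psi$. Since $c=V\psi-\psi$,
$$e_{n+1}=(1-k\alpha_n)(Ve_n-\mu_nu)+k\alpha_n^2V\psi-(\alpha_n-\alpha_{n+1})\psi.$$
If $\mu_n>0$, then $\langle u,Ve_n\rangle\ge\langle u,Vw_n\rangle\ge\mu_n$, by Lemma 3.1(i) and (3.12). Hence $\|Ve_n-\mu_nu\|\le\|e_n\|$ in every case. Comparison with (3.9) now gives
$$\|w_n\|\le\|e_n\|+\alpha_n\|\psi\|\le\omega_n,\qquad n\ge N.$$
Similarly, (3.12) gives $\|Vw_n-\mu_nu\|\le\|w_n\|$. So $\|w_n\|\le n\|c\|$ for every $n$.

Restore the index $m$. We have shown that $w_n^m\to0$ as $n\to\infty$, and that $\|w_n^m\|\le3B+1$ always. By (3.11) and the choice of $M_m$, we also have $\|w_n^m\|\le8^{-m}$ unless $M_{m-1}<n<M_m$. Hence the full sequence $\{w_n\}$ is bounded.

If $z_n\notin\mathcal C$, some constraint is active at $P_{\mathcal C}z_n$. The first coordinate of that point is then at most $\|w_n\|$. Therefore $h_{n+1}\le\max\{h_n,\|w_n\|\}$ for all $n$, and $\{x_n\}$ is bounded.

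**Step 4. Each pulse raises $h$.** We claim that, for all large $m$,
$$P:=\max_{N_m\le n\le N_m'}|h_n|>\frac{(1-\beta)\ell_m}{20}. \tag{3.17}$$
Suppose not, and again omit $m$. We may assume that $\alpha_N\le\frac12$. For $N\le n<N'$, (3.14) gives
$$J_n=h_{n+1}-h_n+\frac{\alpha_n}{1-\alpha_n}(1+h_{n+1})\le h_{n+1}-h_n+4\alpha_N.$$
By (3.12) and the definition of $\ell$,
$$\sum_{i<N'}\mu_i\le\ell\big(2P+4B\alpha_N\sqrt N\big)\le\tfrac1{10}+\tfrac18<\tfrac14.$$
Take $n=N'-1$. Lemma 3.1(iii) and (3.16) give
$$\langle u,Vw_n\rangle\ge3-\|c\|-\tfrac18-\tfrac14\ge\tfrac52.$$
Substituting in (3.13), we find
$$\frac\ell2\le\frac{5P+8\alpha_N}{1-\beta}\le\frac\ell4+\frac{8\alpha_N}{1-\beta}.$$
For large $m$ this contradicts (3.10), and the claim follows.

**Step 5. Conclusion.** By (3.15) and (3.17), for every large $m$ there is $n_m\in[N_m,N_m']$ with
$$h_{n_m}\ge\frac{1-\beta}{640B}\,r_{N_m}. \tag{3.18}$$
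In case (a), this gives $\limsup h_n>0$, and Lemma 2.5 applies.

In case (b), split the blocks into $j<m$, $j=m$ and $j>m$. Step 3, (3.10) and (3.11) give
$$\sum_j\|c^j\|\,\|w_{n_m}^j\|\le\frac{r_{N_m}}m+(3B+1)\|c^m\|+\frac1{N_m}=o(r_{N_m}).$$
Thus $g(x_{n_m})\ge h_{n_m}-o(r_{N_m})$. Since $r_{N_m}\ge N_m^{a-1/2}\ge n_m^{a-1/2}$, the assertion follows from (3.18). □

Theorems 3.2 and 3.3 together give an exact criterion. Its last item concerns quadratic problems in which the operator is positive definite but need not be strongly positive.

**Theorem 3.4.** *Fix $\theta_n=\theta$, $\beta_n=\beta$ and a convex sequence $\{\alpha_n\}$ satisfying (1.3). Consider Algorithm 1.1 for all Hilbert spaces, all bounded $K$, all nonexpansive $T_1,T_2:K\to K$ with $\Gamma\neq\emptyset$, and all $x_0\in K$. The following are equivalent.*

(i) $n\alpha_n^2\to\infty$.

(ii) *For every objective, $g(x_n)\to\min_\Gamma g$.*

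(iii) *For every strictly convex objective, $\{x_n\}$ converges weakly to the solution $x^*$.*

(iv) *For every strictly convex quadratic objective, $\langle A(x_n-x^*),x_n-x^*\rangle\to0$.*

*Proof.* By Theorem 3.2, (i) implies (ii) and (iii). These two imply (iv), because
$$\tfrac12\langle A(x_n-x^*),x_n-x^*\rangle=g(x_n)-g(x^*)-\langle\nabla g(x^*),x_n-x^*\rangle.$$
If (i) fails, restrict the example of Theorem 3.3(a) to a ball, as in Remark 2.1. It violates (ii) and (iii). It also violates (iv), since $x^*=0$ and $\langle Ax_n,x_n\rangle\ge h_n^2$. □

We close with four comments on the scope of these results.

(1) Every nonincreasing square-summable sequence satisfying (1.3) falls under Theorem 3.3(a). The iteration there is $x_{n+1}=(I-\alpha_n\nabla g)Sx_n$ for a single averaged nonexpansive mapping $S$. Adding a sufficiently large upper bound on $h$ to the definition of $\mathcal C$ changes no iterate and makes $Fix(S)$ a segment. Thus finite dimensionality cannot be removed from the result of [12], even if one asks only for weak convergence to a unique solution.

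(2) Weak convergence in Theorem 3.2 cannot be improved to norm convergence. In the example of Theorem 3.3(b), each block reaches norm at least $2$. This follows from (3.12) if some $\mu_n^m$ is positive, and from (3.16) and Lemma 3.1(iii) otherwise.

(3) Theorem 3.2 also covers a $\lambda$-strictly pseudocontractive $T_1$ with $\theta>\lambda$. In that case $\lambda I+(1-\lambda)T_1$ is nonexpansive, and the first line of (1.2) is a relaxation of this mapping. By Theorem 3.1, the convergence statement does not extend to the demicontractive and quasi-nonexpansive mappings of [15].

(4) For nonexpansive mappings, we have not characterized general nonconvex step sequences or variable relaxation parameters. The estimate for $g(x_n)$ in (3.4) is one-sided, since $x_n$ need not lie in $\Gamma$. We do not claim that it is optimal for $a\le1/4$.

## References

1. H. Attouch, M.-O. Czarnecki: *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations **248** (2010), 1315–1344.
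2. J.-B. Baillon, G. Haddad: *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math. **26** (1977), 137–150.
3. F. E. Browder: *Convergence theorems for sequences of nonlinear operators in Banach spaces*, Math. Z. **100** (1967), 201–225.
4. A. Cabot: *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim. **15** (2005), 555–572.
5. P. R. Chernoff: *Note on product formulas for operator semigroups*, J. Funct. Anal. **2** (1968), 238–242.
6. R. Cominetti, J. A. Soto, J. Vaisman: *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.
7. H. Iiduka: *Fixed point optimization algorithm and its application to network bandwidth allocation*, J. Comput. Appl. Math. **236** (2012), 1733–1742.
8. H. Iiduka: *Fixed point optimization algorithm and its application to power control in CDMA data networks*, Math. Program. **133** (2012), 227–242.
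9. H. Iiduka: *Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings*, Math. Program. **159** (2016), 509–538.
10. H. D. Kaushik, F. Yousefian: *A method with convergence rates for optimization problems with variational inequality constraints*, SIAM J. Optim. **31** (2021), 2171–2198.
11. A. Moudafi: *Krasnoselski–Mann iteration for hierarchical fixed-point problems*, Inverse Problems **23** (2007), 1635–1640.
12. N. Ogura, I. Yamada: *Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping*, Numer. Funct. Anal. Optim. **24** (2003), 129–135.
13. K. Slavakis, I. Yamada: *Fejér-monotone hybrid steepest descent method for affinely constrained and composite convex minimization tasks*, arXiv:1608.02500.
14. M. Solodov: *An explicit descent method for bilevel convex optimization*, J. Convex Anal. **14** (2007), 227–237.
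15. T. M. M. Sow: *Iterative computation for solving convex optimization problems over the set of common fixed points of quasi-nonexpansive and demicontractive mappings*, Facta Univ. Ser. Math. Inform. **36** (2021), 475–487.
16. H. K. Xu: *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.
17. I. Yamada: *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 473–504.
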